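# Minimax Regret of Budgeted Real-Time Bidding with Sparse and Kernel Models of Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertiser with budget $B$ takes part in $T$ i.i.d. second-price auctions with a fixed positive reserve price. The expected utility of an impression is an unknown function of side information, utilities are observed only upon winning, and the market price may depend on the side information in any way. For $4\le B\le T/7$, we determine the minimax regret up to logarithmic factors in three models. For $s$-sparse linear functions in dimension $d$, with $s\ge2$ and $d\ge3$, it is $\min\{B,\sqrt{dB},\sqrt{sT}\}$, so sparsity helps only when $s/d<B/T$. For linear functions in the unit $\ell_1$-ball, with $d\ge3$, it is $\min\{B,\sqrt{dB},\sqrt B\,T^{1/4}\}$. For the unit ball of any normalized kernel of rank at least two, centered at $1/2$, and for $B$ large enough, it is
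$$\sqrt B+\sup_{k\ge1}\min\{\sqrt{B\gamma(k)},\sqrt{kT}\},$$
where $\gamma(k)$ is the maximal information gain of $B$ observations at noise variance $k$. This rate moves from that of regression to that of bandit optimization as the budget becomes scarce. The upper bounds come from one bidding scheme, which runs in polynomial time for kernels.

## 1 Introduction

An advertiser connected to an ad exchange is offered many more impressions than he or she can pay for. Each offer comes with a description of the user and of the page, and the advertiser learns what an impression was worth only by buying it. The descriptions are long, so any prediction of clicks has to rely on some structure, such as sparsity or smoothness. In supervised learning, such structure reduces the average prediction error. An advertiser who buys one impression in a thousand needs more than a small average error: the impressions worth buying are rare, and a predictor that misses all of them can still be accurate on average. This paper quantifies how the benefit of structure depends on the fraction of the traffic that the advertiser can afford.

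### 1.1 Problem statement and contributions

We use the model of Flajolet and Jaillet [10]. The triples $(x_t,v_t,p_t)$, $t=1,\dots,T$, are independent copies of $(X,V,P)$, whose distribution $\nu$ is unknown. They consist of a context $x_t\in\mathcal X$, a utility $v_t\in[0,1]$, and a market price $p_t\in(0,1]$. The advertiser sees $x_t$ and submits a possibly randomized bid $b_t\in[0,1]$. Let $y_t=\mathbb 1_{b_t\ge p_t}$. The advertiser pays $c_t=p_ty_t$, earns $v_ty_t$, and observes $(v_t,p_t)$ only if $y_t=1$.

Let $\tau^*$ be the first round at which the total payment exceeds $B$, with $\tau^*=T+1$ if there is none. The regret is
$$R_{B,T}=\mathrm{ER}_{\mathrm{OPT}}(B,T)-\mathbb E\Big[\sum_{t<\tau^*}v_ty_t\Big],$$
where $\mathrm{ER}_{\mathrm{OPT}}(B,T)$ is the largest expected reward of a non-anticipating algorithm that knows $\nu$. We write $\beta=B/T$ and make two assumptions throughout.

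**Assumption 1.** *We have $\mathbb E[V\mid X,P]=f(X)$ for some $f$ in a known class $\mathcal F$.*

**Assumption 2.** *(a) We have $P\ge r$ for a known $r\in(0,1]$. (b) The budget is an integer with $4\le B\le T/7$.*

Assumption 1 holds if $V$ and $P$ are conditionally independent given $X$ and the regression function is in $\mathcal F$. The law of $(X,P)$ is otherwise arbitrary, and $\beta$ may tend to zero. The minimax regret $R^*(\mathcal F)$ is the infimum over algorithms of the supremum of $R_{B,T}$ over all $\nu$ satisfying these assumptions.

We study three classes. In the first two, $\mathcal X=[-1,1]^d$ with $d\ge3$.

- The sparse class $\mathcal F_{s,d}$ consists of the functions $x^\top\theta$ where $\|\theta\|_\infty\le1$ and $\theta$ has at most $s$ nonzero entries, $2\le s\le d$. The model of [10] is the case $s=d$.
- The class $\mathcal F_{\ell_1,d}$ consists of the functions $x^\top\theta$ with $\|\theta\|_1\le1$.
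- The kernel class $\mathcal F_\varphi$ consists of the functions $1/2+\langle\theta,\varphi(x)\rangle$ with $\|\theta\|\le1$, where $\varphi$ maps an arbitrary $\mathcal X$ into the unit ball of a separable Hilbert space.

For kernels, let $K(x^1,\dots,x^n)$ be the Gram matrix of $\varphi(x^1),\dots,\varphi(x^n)$. Up to a factor of two, the maximal information gain [23] is
$$\gamma(k)=\sup_{x^1,\dots,x^B}\ln\det\big(I+K(x^1,\dots,x^B)/k\big),\qquad k\ge1 .$$

**Contributions** We show that, for fixed $r$, the minimax regret is $\tilde\Theta(\sqrt{B\cdot d_{\rm eff}})$ with the following effective dimensions.

| Class | $d_{\rm eff}$ |
|---|---|
| $\mathcal F_{s,d}$ | $\min\{B,\ d,\ s/\beta\}$ |
| $\mathcal F_{\ell_1,d}$ | $\min\{B,\ d,\ \sqrt T\}$ |
| $\mathcal F_\varphi$ | $1+\sup_{k\ge1}\min\{\gamma(k),\ k/\beta\}$ |

The lower bound in the last row requires two contexts whose Gram matrix has no eigenvalue below $1/B$. Any kernel of rank at least two satisfies this for $B$ large enough.

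Flajolet and Jaillet ask how sparsity can be exploited, and they conjecture that the linear dependence on $d$ in their $\tilde O(d\sqrt T)$ bound is optimal. The first row settles the statistical side of their question for unrestricted prices. An $s$-sparse model costs as much as a dense model with $\min\{d,s/\beta\}$ parameters. With $s=d$, the same row shows that the conjecture fails in the budgeted setting.

The last row exhibits new rates. Suppose that $\gamma(k)=\tilde\Theta((B/k)^a)$ for $1\le k\le B$ and some $a\in(0,1)$, as is typical of Sobolev kernels. Then
$$R^*(\mathcal F_\varphi)=\tilde\Theta\Big(\sqrt B\cdot\min\{T^{a/(2+2a)},\,B^{a/2}\}\Big).\tag{1}$$
For $B$ proportional to $T$, this is $T^{(1+2a)/(2+2a)}$, the rate associated with nonparametric regression. For $T\ge B^{1+a}$, it is $B^{(1+a)/2}$, the rate of a kernel bandit with $B$ rounds. For $T=B^c$ with $1<c<1+a$, it is polynomially smaller than both. For example, if $a=1/2$ and $T=B^{9/8}$, both of these rates equal $B^{3/4}$, whereas (1) gives $B^{11/16}$.

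### 1.2 Literature review

Contextual bandits with knapsacks were first studied for finite policy classes [7, 3], and later through reductions to regression [13, 21]. The regret in these reductions scales with the square root of $T$ times the cumulative regression error. For our classes, this corresponds to $\sqrt{sT}$ and $T^{(1+2a)/(2+2a)}$, which do not improve as the budget shrinks. Badanidiyuru et al. [7] show that a budget below the order of $\sqrt T$ can make learning impossible. Our lower bound extends their idea of hiding a rare profitable context to many such contexts with small advantages. Ma et al. [17] treat sparse models with knapsacks under eigenvalue conditions on the contexts, which we do not impose.

A second line of work uses pointwise confidence widths. Without a budget, it gives regret $\tilde O(\sqrt{dn})$ over $n$ rounds with few arms [5], and the analogous bound for kernels [24, 16]. Lower bounds are known for squared exponential and Matérn kernels [19], and sparsity is known to be of limited help when there are many arms [14]. The two ends of our rates are thus the ones that existing techniques suggest. What is new is the rate in between, the location of the transition, and matching lower bounds over the whole range of budgets.

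Among auction models, the closest is [10], where the budgeted analysis needs $B$ proportional to $T$, a bounded price density, and a moment condition. Weed et al. [25] consider unknown values without contexts or budgets. Wen et al. [26] obtain the rate $\tilde\Theta(\sqrt{dT})$ for second-price auctions in a linear model of incremental ad value. Balseiro and Gur [8] assume known values and introduce the multiplier update that we use to control spending.

Our proofs draw on several earlier ideas. The random part of our bid implements inverse-gap weighting [2, 11] without seeing the price, and the induction over phases is related to [20]. Collecting a batch without looking at its rewards goes back to [5] and is used for kernels in [16]. Foster et al. [12] combine confidence bounds with inverse-gap weighting to get gap-dependent guarantees. Jin [15] uses a bonus that is too small to be a valid confidence bound and corrects it with experts, in order to handle adaptive action sets. We also undersize the bonus, but correct it by random overbidding.

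**Organization** Section 2 turns any estimation rule into a bidding algorithm. Section 3 gives a lower bound that applies to any class. Section 4 shows that the two bounds meet for kernel and sparse models. Proofs are given in the Appendix.

**Notations** We write $(x)_+=\max(x,0)$. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\ln T$ and, for the linear classes, of $\ln d$. The order $\preceq$ is the positive semidefinite order, and $\psi\psi^\top$ is the operator $u\mapsto\langle\psi,u\rangle\psi$. Clipping means projecting onto $[0,1]$. All maps are assumed measurable. Inequalities involving $f$ are meant $\nu$-almost everywhere; in particular $0\le f\le1$.

## 2 Bidding with a general estimation rule

**Benchmark analysis** For a bounded function $g$ on $\mathcal X$ and $\lambda\ge0$, define
$$H(g,\lambda)=\lambda\beta+\int(g(x)-\lambda p)_+\,d\nu,\qquad\Phi(g)=\inf_{\lambda\ge0}H(g,\lambda).$$
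The quantity $\Phi(g)$ bounds the reward per round of an advertiser whose expected utility is $g$.

**Lemma 1.** *The functional $\Phi$ is nonnegative, nondecreasing, and convex, and $\Phi(g)\le\|g\|_\infty\beta/r$. If the payments in $n$ given rounds total at most $\beta n$, then $\mathbb E[\sum_tg(x_t)y_t]\le n\Phi(g)$, where the sum is over these rounds. Moreover, $\mathrm{ER}_{\mathrm{OPT}}(B,T)\le T\Phi(f)$.*

**Estimation rules** We split the estimation error into a known width and an unknown residual. The width will be paid for only in the auctions that are won. The residual needs to be small only in mean square, but guarding against it has a cost in all $T$ rounds.

A *blind batch* is a block of $n\le T$ rounds in which the bids do not depend on the utilities observed during the block. They may depend on contexts, on earlier wins and payments, and on independent randomization. Let $q_t(x,p)$ be the probability of winning round $t$, given the earlier rounds and $(x_t,p_t)=(x,p)$.

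An *estimation rule* has two parts. The first assigns a width $w_{\mathcal D}:\mathcal X\to[0,1]$ to each finite list $\mathcal D$ of contexts, and appending a context must never increase the width. The second computes an estimate $\hat f:\mathcal X\to[0,1]$ from the contexts and utilities of the auctions won in a batch.

**Definition 1.** *A $(W,\mathcal E)$-rule for $\mathcal F$ is an estimation rule with the following properties.*

*(a) For all $m\le B/r$ and all $x^1,\dots,x^m$, we have $\sum_{i=1}^m w_{(x^1,\dots,x^{i-1})}(x^i)\le W$.*

*(b) For every $\nu$ satisfying Assumption 1 and every blind batch, with $\mathcal D$ the list of contexts won, the residual $u=(|\hat f-f|-w_{\mathcal D})_+$ satisfies*
$$\mathbb E\Big[\sum_{t=1}^n\int q_t(x,p)\,u(x)^2\,d\nu\Big]\le\mathcal E.$$

Property (b) always holds with $\mathcal E=T$, so we replace $\mathcal E$ by $T$ whenever it is larger. We also take $\mathcal E\ge1/T$.

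**Specification of the algorithm** Let $n_0=\lceil4/\beta\rceil$, and let $J$ be the largest integer with $(2^J-1)n_0\le T$. Phase $j\le J$ lasts $n_j=2^{j-1}n_0$ rounds, except that the last phase also absorbs the remaining rounds. Set $\rho=\sqrt{\mathcal E/T}$. Each phase runs Algorithm 1, with rounds numbered from the start of the phase.

---

**Algorithm 1:** Bidding during a phase of length $n$

**Data:** the estimate $\hat f$ from the previous phase, with $\hat f=0$ in the first phase.

Set $\mathcal D=\emptyset$, $\lambda_1=0$, $\eta=49/(r\sqrt{\beta n})$, and $\beta'=\beta-2\sqrt{\beta/n}$. For $t=1,\dots,n$:

1. Draw $U_t$ uniformly in $(0,1)$ and set $\zeta_t=\min(24,\rho/U_t)$.
2. Compute $z_t=\hat f(x_t)+24\,w_{\mathcal D}(x_t)+\zeta_t$.
3. Bid $\min(1,z_t/\lambda_t)$, or $1$ if $\lambda_t=0$. If the auction is won, append $x_t$ to $\mathcal D$.
4. Set $\lambda_{t+1}=(\lambda_t+\eta(c_t-\beta'))_+$.

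**Result:** a new estimate $\hat f'$, computed from the auctions won in this phase only.

---

Given the history before it, each phase is a blind batch.

**Regret analysis** We first check that the budget is respected and that the multiplier does not leave too much of it unused.

**Lemma 2.** *In every phase, $\sum_tc_t\le\beta n$ and $\sum_t\lambda_t(\beta-c_t)\le196\sqrt{\beta n}/r$.*

The score $z_t$ need not be an upper confidence bound, because the width shrinks with data that $\hat f$ does not yet use. We therefore measure the quality of an estimate by how much its error could raise the benchmark:
$$e(\hat f)=\Phi\big(f+2|\hat f-f|\big)-\Phi(f).$$
This quantity ignores errors on impressions that are far from worth buying. The next lemma shows that it controls the regret of a phase and contracts from one phase to the next. Let
$$A=24W+196\sqrt B/r+(146+\ln(24T))\sqrt{\mathcal ET}.$$

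**Lemma 3.** *Conditionally on the history before a phase of length $n$,*
$$n\Phi(f)-\mathbb E\Big[\sum_tv_ty_t\Big]\le2n\,e(\hat f)+2A\qquad\text{and}\qquad\mathbb E[e(\hat f')]\le\frac{e(\hat f)+A/n}{12}.$$

**Theorem 1.** *With a $(W,\mathcal E)$-rule, the algorithm never exceeds the budget, and*
$$R_{B,T}\le4A\log_2B=\tilde O\big(\sqrt B/r+W+\sqrt{\mathcal ET}\big).$$

## 3 Lower bound

The hard instances have $N$ contexts, of which a fraction of about $\beta$ are slightly better than the others. We call the better ones *spikes*. Their height is chosen so that $B$ observations do not suffice to locate them.

**Definition 2.** *The spike dimension $\mathrm{sd}(\mathcal F)$ is the largest integer $N\in[2,B]$ for which there are contexts $x^1,\dots,x^N$ with the following property. For every $S\subset\{1,\dots,N\}$ with $|S|\le\lceil\beta N\rceil$ and every $0<\delta\le\frac1{72}\sqrt{N/B}$, some $f\in\mathcal F$ satisfies*
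$$f(x^i)=1/2+\delta\,\mathbb 1_{i\in S}\quad\text{for all }i.$$
*If no such $N$ exists, we set $\mathrm{sd}(\mathcal F)=0$.*

This dimension depends on $B$ and $T$. For constant $\beta$, it resembles the fat-shattering dimension. For $\beta\le1/N$, it asks for one spike at a time, as the star number does [12].

**Theorem 2.** *For every class $\mathcal F$, we have $R^*(\mathcal F)\ge\sqrt{B\cdot\mathrm{sd}(\mathcal F)}/1152$. The bound holds even if all prices equal $1$ and the law of the contexts is known.*

## 4 Minimax rates

### 4.1 Kernel models

**Specification of the estimation rule** We treat a slightly more general form that also covers the linear classes. Suppose that $f=f_0+\langle\theta,\varphi\rangle$, where $f_0$ is a known constant, $\|\theta\|\le1$, and $\varphi$ is bounded. For a parameter $k\ge1$, put
$$M=kI+\sum_{x\in\mathcal D}\varphi(x)\varphi(x)^\top,\qquad\sigma_{\mathcal D}(x)^2=\langle\varphi(x),M^{-1}\varphi(x)\rangle,\qquad\alpha=\sqrt{\ln(2T)}.$$
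The *ridge rule* uses the width $w_{\mathcal D}=\min(1,(1+\alpha)\sigma_{\mathcal D})$. Its estimate is the clipped version of
$$f_0+\Big\langle\varphi(\cdot),\,M^{-1}\sum_ty_t(v_t-f_0)\varphi(x_t)\Big\rangle.$$
Given $k$, each bid can be computed with a number of kernel evaluations and arithmetic operations that is polynomial in $B/r$.

The bias of the estimate can be as large as $\sqrt k\,\sigma_{\mathcal D}(x)$, so the width does not cover it when $k$ is large. Increasing $k$ thus moves error from the width to the residual.

**Regret analysis** The bias is easy to control on the contexts that were won. The next lemma transfers this control to their distribution, with no dependence on the dimension.

**Lemma 4.** *Let $\psi_1,\dots,\psi_n$ be an adapted sequence in the unit ball of a separable Hilbert space. Let $Y_t=\psi_t\psi_t^\top$, and let $\bar Y_t$ be its conditional expectation given the past. There is a random variable $\xi\ge0$ with $\mathbb E[\xi]\le\ln(n+2)$ such that $\sum_t\bar Y_t\preceq2\sum_tY_t+4\xi I$.*

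**Lemma 5.** *The ridge rule is a $(W,\mathcal E)$-rule with $W=2(1+\alpha)\sqrt{B\gamma(k)}/r$. If $k=1$, one can take $\mathcal E=1/T$. If $k>1$ and $\|\varphi\|\le1$, one can take $\mathcal E=2k+4\ln(T+2)+1$.*

In the other direction, a large information gain at noise variance $k$ yields many contexts on which about $k$ spikes can be placed freely. Write
$$d_\varphi=1+\sup_{k\ge1}\min\{\gamma(k),k/\beta\}.$$

**Assumption 3.** *There are two contexts whose Gram matrix is at least $I/B$.*

**Lemma 6.** *Under Assumption 3, $\mathrm{sd}(\mathcal F_\varphi)\ge d_\varphi/\big(32(1+\ln(1+B))\big)$.*

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for every feature map with $\|\varphi\|\le1$ and under Assumptions 1–3,*
$$c\sqrt{\frac{B\,d_\varphi}{\ln B}}\ \le\ R^*(\mathcal F_\varphi)\ \le\ \frac Cr\sqrt{B\,d_\varphi}\,\ln^{5/2}T.$$
*The upper bound does not need Assumption 3. It is attained by the ridge rule, with a parameter $k$ that depends only on $\varphi$, $B$, and $T$.*

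Formula (1) follows by solving $(B/k)^a=kT/B$. The solution $k=B/T^{1/(1+a)}$ is at least $1$ exactly when $T\le B^{1+a}$.

### 4.2 Sparse models

**Specification of the estimation rule** A finite set $\mathcal G$ of $[0,1]$-valued functions is a *$\delta$-net* for $\mathcal F$ if, for every $\nu$ satisfying Assumption 1, some $g_*\in\mathcal G$ satisfies
$$\mathbb P[|f(X)-g_*(X)|>\delta]\le T^{-2}.$$
Least squares over such a net would leave the approximation error in the residual, where it would be charged to all $T$ rounds. To move it into the width, we use pairwise tests in the style of Birgé [9] that disregard small differences. Define
$$\Delta_{g,g'}=(g-g')\,\mathbb 1_{|g-g'|\ge4\delta},\qquad\Lambda(g,g')=\sum_ty_t\,\Delta_{g,g'}(x_t)\Big(v_t-\frac{g(x_t)+g'(x_t)}2\Big).$$
The *net rule* has the constant width $\min(1,5\delta)$. It returns a function $\hat f\in\mathcal G$ that maximizes $\min_{g'\in\mathcal G}\Lambda(\hat f,g')$.

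**Regret analysis** The following guarantee holds for any class that has a net.

**Lemma 7.** *The net rule is a $(W,\mathcal E)$-rule with $W=5\delta B/r$ and $\mathcal E=34\ln(T|\mathcal G|)+4$.*

**Theorem 4.** *Let $d\ge3$ and $2\le s\le d$. Under Assumptions 1 and 2, for an absolute constant $c>0$,*
$$c\min\{B,\sqrt{dB},\sqrt{sT}\}\le R^*(\mathcal F_{s,d})\le\tilde O\big(r^{-1}\min\{B,\sqrt{dB},\sqrt{sT}\}\big),$$
$$c\min\{B,\sqrt{dB},\sqrt B\,T^{1/4}\}\le R^*(\mathcal F_{\ell_1,d})\le\tilde O\big(r^{-1}\min\{B,\sqrt{dB},\sqrt B\,T^{1/4}\}\big).$$

## 5 Concluding remark

In all three models, the regret is $\tilde\Theta(\sqrt{B\cdot\mathrm{sd}(\mathcal F)})$ for fixed $r$. We do not claim this for other classes, and it would be interesting to know how far it extends, for instance to low-rank models.

The results have three limitations. First, the upper and lower bounds differ by logarithms and a factor $1/r$. Second, the lower bounds use deterministic prices, so they do not rule out better rates under a fixed bound on the price density. Third, the net rule enumerates a large set and needs to know $s$. We have no polynomial-time algorithm that attains $\sqrt{sT}$ for arbitrary context distributions.

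# Appendix

## A Proof of Lemma 1

The function $H$ is nonnegative, nondecreasing in $g$, and jointly convex in $(g,\lambda)$. These properties pass to $\Phi$. For $\lambda=\|g\|_\infty/r$ the integral in $H$ vanishes, so $\Phi(g)\le\|g\|_\infty\beta/r$.

Let $y_1,\dots,y_n$ be any $\{0,1\}$-valued random variables with $\sum_tp_ty_t\le\beta n$. For every $\lambda\ge0$,
$$\sum_tg(x_t)y_t\le\lambda\beta n+\sum_t(g(x_t)-\lambda p_t)_+ .$$
Taking expectations and minimizing over $\lambda$ gives $\mathbb E[\sum_tg(x_t)y_t]\le n\Phi(g)$.

For a non-anticipating algorithm, apply this with $n=T$ and $g=f$ to $\tilde y_t=y_t\mathbb 1_{t<\tau^*}$. The variable $\tilde y_t$ is determined by the past, the randomization, and $(x_t,p_t)$. Assumption 1 therefore gives $\mathbb E[v_t\tilde y_t]=\mathbb E[f(x_t)\tilde y_t]$, and the last claim follows. ∎

## B Proof of Lemma 2

Since $\beta n\ge4$, we have $0\le\beta'\le\beta\le1$ and $\eta\le49/(2r)$. Also $0\le z_t\le49$, and round $t$ is won exactly when $z_t\ge\lambda_tp_t$. If $\lambda_t>49/r$, the round is lost and the multiplier does not increase. Hence $\lambda_t\le49/r+\eta$ for all $t$.

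Summing $\lambda_{t+1}\ge\lambda_t+\eta(c_t-\beta')$ yields
$$\sum_tc_t\le n\beta'+\lambda_{n+1}/\eta\le\beta n-2\sqrt{\beta n}+\sqrt{\beta n}+1\le\beta n.$$

Next, sum the inequalities $\lambda_{t+1}^2\le(\lambda_t+\eta(c_t-\beta'))^2$ and use $(c_t-\beta')^2\le c_t+\beta'$. This gives
$$\sum_t\lambda_t(\beta'-c_t)\le\frac\eta2\sum_t(c_t+\beta')\le\eta\beta n=\frac{49\sqrt{\beta n}}r.$$
Finally, $\sum_t\lambda_t(\beta-\beta')\le(49/r+\eta)\cdot2\sqrt{\beta n}\le147\sqrt{\beta n}/r$. Adding the last two bounds completes the proof. ∎

## C Proof of Lemma 3

All expectations are conditional on the history before the phase. Put $\varepsilon=|\hat f-f|$, $\varepsilon'=|\hat f'-f|$, and $e=e(\hat f)$. By convexity, $\Phi(f+\varepsilon)\le\Phi(f)+e/2$ and $\Phi(f-\varepsilon)\ge2\Phi(f)-\Phi(f+\varepsilon)$. Together with monotonicity, this gives
$$\Phi(f)-e/2\le\Phi(\hat f)\le\Phi(f+\varepsilon)\le\Phi(f)+e/2.\tag{2}$$

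**Step 1: a consequence of pacing.** Let $w_t$ be the width at the start of round $t$, and let $g_t=\hat f+24w_t$. Both $g_t$ and $\lambda_t$ are determined before round $t$, and
$$(g_t(x_t)-\lambda_tp_t)_+\le(z_t-\lambda_tp_t)_+=z_ty_t-\lambda_tc_t.$$
It follows that
$$\mathbb E\Big[\sum_tH(g_t,\lambda_t)\Big]\le\mathbb E\Big[\sum_tz_ty_t+\sum_t\lambda_t(\beta-c_t)\Big].$$
By Lemma 2, at most $B/r$ auctions are won, so $\sum_tw_t(x_t)y_t\le W$. Moreover, $\mathbb E[\zeta_t]=\rho(1+\ln(24/\rho))$ and $1/T\le\rho\le1$. Using Lemma 2 again, we get
$$\mathbb E\Big[\sum_tH(g_t,\lambda_t)\Big]\le\mathbb E\Big[\sum_t\hat f(x_t)y_t\Big]+A_0,\tag{3}$$
where $A_0=24W+196\sqrt B/r+(1+\ln(24T))\sqrt{\mathcal ET}$.

**Step 2: the regret of the phase.** Let $R=n\Phi(f)-\mathbb E[\sum_tf(x_t)y_t]$, which is the quantity to be bounded by Assumption 1. Let $Q=\mathbb E[\sum_t\varepsilon(x_t)y_t]$.

Since $H(g_t,\lambda_t)\ge\Phi(\hat f)$, inequalities (2) and (3) give $R\le Q+ne/2+A_0$. Lemma 1 applied to $f+2\varepsilon$ gives $2Q\le R+ne$. Combining the two yields $R\le2ne+2A_0$, which proves the first claim.

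**Step 3: the effect of random overbidding.** Let $u$ be the residual of $\hat f'$, so that $0\le u\le1$. Fix $t$ and $(x,p)$, and write $h=g_t(x)-\lambda_tp$. Then $q_t(x,p)=\mathbb P[\zeta_t\ge-h]$. We claim that
$$(h+24u(x))_+\le(h)_++\rho+\frac{144}\rho\,q_t(x,p)\,u(x)^2.\tag{4}$$
There are three cases.

- If $h\ge-\rho$, then $q_t=1$, and $24u\le\rho+144u^2/\rho$.
- If $-24\le h<-\rho$, then $q_t=\rho/|h|$, and $24u-|h|\le144u^2/|h|$.
- If $h<-24$, the left-hand side of (4) is zero.

Widths do not increase, so $\varepsilon'\le w_t+u$ for every $t$. Integrating (4) for the realized function $u$, we obtain
$$\Phi(\hat f+24\varepsilon')\le H(g_t+24u,\lambda_t)\le H(g_t,\lambda_t)+\rho+\frac{144}\rho\int q_tu^2\,d\nu.$$
Now sum over $t$ and take expectations. Inequality (3), Lemma 1 applied to $\hat f$, and Definition 1(b) give
$$n\,\mathbb E[\Phi(\hat f+24\varepsilon')]\le n\Phi(\hat f)+A_0+T\rho+144\mathcal E/\rho=n\Phi(\hat f)+A.\tag{5}$$

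**Step 4: contraction.** Since $f\le\hat f+\varepsilon$, we have
$$f+12\varepsilon'\le\tfrac12(\hat f+24\varepsilon')+\tfrac12(f+\varepsilon).$$
Monotonicity, convexity, (2), and (5) then imply
$$\mathbb E[\Phi(f+12\varepsilon')]-\Phi(f)\le\frac e2+\frac A{2n}.$$
By convexity again, $e(\hat f')\le\frac16\big(\Phi(f+12\varepsilon')-\Phi(f)\big)$. This proves the second claim. ∎

## D Proof of Theorem 1

The phase lengths satisfy $n_1\le3n_0$ and $n_{j+1}\le6n_j$. We have $J\ge1$ because $B\ge4$, and $J\le\log_2B$ because $2^J-1\le B/4$. By Lemma 2, the total payment is at most $B$, so $\tau^*=T+1$.

Let $\hat f_j$ be the estimate used in phase $j$, and let $a_j=n_j\mathbb E[e(\hat f_j)]$. Since $\beta n_0\le5$, Lemma 1 gives
$$a_1\le3n_0\Phi(3f)\le45/r\le A.$$
The second part of Lemma 3 gives $a_{j+1}\le(a_j+A)/2$, so $a_j\le A$ for all $j$. By Lemma 1 and the first part of Lemma 3,
$$R_{B,T}\le\sum_{j=1}^J(2a_j+2A)\le4A\log_2B.\qquad∎$$

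## E Proof of Theorem 2

The change of measure below follows [6]. We use twice the elementary inequality
$$(z-c)_+\le z^2/(4c)\qquad(z\in\mathbb R,\ c>0).\tag{6}$$

**The instances.** We may assume that $N_0=\mathrm{sd}(\mathcal F)\ge2$. Let $G=\lfloor(T-B)/(2B)\rfloor$. Since $T\ge7B$, we have $G\ge3$ and $G\ge T/(4B)$. We choose the number $N$ of contexts and the number $\ell$ of spikes as follows.

- If $N_0\le G$, set $\ell=1$ and $N=N_0$.
- Otherwise, set $\ell=\min\{\lceil\beta N_0\rceil,\lfloor N_0/G\rfloor\}$ and $N=\ell G$.

In both cases,
$$N_0/4\le N\le N_0,\qquad N\ge3\ell-1,\qquad\ell\le B/3,\qquad(T-B)\ell/N\ge2B.$$
In particular, $N'=N-\ell+1$ satisfies $N'\ge2\ell$ and $N'\ge2N/3$.

Let $\delta=\frac1{72}\sqrt{N/B}$. For $S\subset\{1,\dots,N\}$, define $\nu_S$ as follows. The context is uniform on the first $N$ contexts of Definition 2, the price is $1$, and the utility at $x^i$ is Bernoulli with mean $1/2+\delta\mathbb 1_{i\in S}$. Assumption 1 holds whenever $|S|\le\ell$.

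**The oracle.** Let $|S|=\ell$. Consider the strategy that buys only spikes in the first $T-B$ rounds, buys everything afterwards, and stops after $B$ purchases. It makes exactly $B$ purchases.

The number $Z$ of spikes offered in the first $T-B$ rounds is binomial with mean $\mu\ge2B$. By (6), $\mathbb E[(B-Z)_+]\le\mu/(4(\mu-B))\le1/2$. Therefore
$$\mathrm{ER}_{\mathrm{OPT}}(B,T)\ge B/2+\delta(B-1/2).\tag{7}$$

**The algorithm.** Fix any algorithm. We may assume that it stops bidding after $B$ wins. Let $C_i$ be its number of wins at $x^i$, so that $\sum_iC_i\le B$. Its expected reward under $\nu_S$ is at most $B/2+\delta\sum_{i\in S}\mathbb E_S[C_i]$.

Put $m=8B/\ell$. We have $\mathbb E_S[(C_i-m)_+]\le1/4$. If $\ell=1$, this holds because $C_i\le B$. Otherwise, $C_i$ is at most the number of occurrences of $x^i$, which is binomial with mean $T/(\ell G)\le m/2$, and (6) applies.

Let $|S'|=\ell-1$ and $i\notin S'$. The relative entropy of Bernoulli$(1/2)$ with respect to Bernoulli$(1/2+\delta)$ is $-\frac12\ln(1-4\delta^2)\le\frac83\delta^2$. By the chain rule, the relative entropy of the transcript under $\nu_{S'}$ with respect to the transcript under $\nu_{S'\cup\{i\}}$ is at most $\frac83\delta^2\,\mathbb E_{S'}[C_i]$. Pinsker's inequality, applied to $\min(C_i,m)$, gives
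$$\mathbb E_{S'\cup\{i\}}[C_i]\le\mathbb E_{S'}[C_i]+m\delta\sqrt{\tfrac43\,\mathbb E_{S'}[C_i]}+\tfrac14.$$

Now draw $S$ uniformly among the sets of size $\ell$, and draw $i$ uniformly in $S$. Given $S'=S\setminus\{i\}$, the index $i$ is uniform among the $N'$ indices outside $S'$. The average of $\mathbb E_{S'}[C_i]$ over these indices is at most $B/N'$. By Jensen's inequality, the average over $S$ of $\sum_{i\in S}\mathbb E_S[C_i]$ is at most
$$\frac{\ell B}{N'}+8B\delta\sqrt{\frac{4B}{3N'}}+\frac\ell4\le\frac B2+\frac{8\sqrt2}{72}B+\frac B{12}\le\frac{3B}4.$$
Comparing with (7), we find a set $S$ for which
$$R_{B,T}\ge\delta\Big(\frac B4-\frac12\Big)\ge\frac{\delta B}8=\frac{\sqrt{NB}}{576}\ge\frac{\sqrt{N_0B}}{1152}.\qquad∎$$

## F Proof of Lemma 4

We use the method of [4]. It rests on the Golden–Thompson inequality $\operatorname{tr}e^{Z+Z'}\le\operatorname{tr}(e^Ze^{Z'})$ for symmetric matrices $Z$ and $Z'$.

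Assume first that the dimension is finite. Let $Z_t=\bar Y_t/4-Y_t/2$ and $Z=\sum_tZ_t$, and let $\xi$ be the positive part of the largest eigenvalue of $Z$. The claimed operator inequality is equivalent to $Z\preceq\xi I$, so it remains to bound $\mathbb E[\xi]$.

Since $\|Z_t\|\le1$, we have $e^{Z_t}\preceq I+Z_t+Z_t^2$. Given the past, $Z_t$ has mean $-\bar Y_t/4$. Since $Y_t^2\preceq Y_t$, the conditional mean of $Z_t^2$ is at most $\bar Y_t/4-3\bar Y_t^2/16\preceq\bar Y_t/4$. Hence the conditional mean of $e^{Z_t}$ is at most $I$. Applying Golden–Thompson $n$ times gives $\mathbb E[\operatorname{tr}(e^Z-I)]\le0$.

The function $e^z-1-z$ is nonnegative and at least $e^z/2-1$. Also $-\operatorname{tr}Z\le n/2$. Thus
$$\mathbb E[e^\xi/2-1]\le\mathbb E[\operatorname{tr}(e^Z-I-Z)]\le n/2,$$
and Jensen's inequality gives $\mathbb E[\xi]\le\ln(n+2)$.

In infinite dimension, project the vectors $\psi_t$ on the first $m$ elements of an orthonormal basis. The resulting variables $\xi_m$ increase to $\xi=\sup_{\|u\|\le1}\langle u,Zu\rangle$, and monotone convergence applies. ∎

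## G Proof of Lemma 5

**Property (a).** Appending a context increases $M$, so the width does not increase. Take $x^1,\dots,x^m$ with $m\le B/r$, and let $\sigma_i=\sigma_{(x^1,\dots,x^{i-1})}(x^i)$. As in [1, 23], the determinant formula for rank-one updates gives
$$\sum_i\min(1,\sigma_i^2)\le2\sum_i\ln(1+\sigma_i^2)=2\ln\det\big(I+K(x^1,\dots,x^m)/k\big).$$
Split the contexts into at most $\lceil1/r\rceil\le2/r$ blocks of size at most $B$. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks (Fischer's inequality). The right-hand side is therefore at most $4\gamma(k)/r$. By Cauchy–Schwarz, the widths sum to at most
$$(1+\alpha)\sqrt{(B/r)\cdot4\gamma(k)/r}=W.$$

**Property (b).** Let $M$ be the operator at the end of a blind batch, and let $\theta_0=kM^{-1}\theta$. Before clipping, the error of the estimate at $x$ is
$$\sum_ty_t\langle\varphi(x),M^{-1}\varphi(x_t)\rangle\,(v_t-f(x_t))\ -\ \langle\varphi(x),\theta_0\rangle.\tag{8}$$
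Clipping does not increase the absolute error.

Condition on all contexts, prices, and randomization. Because the batch is blind, this fixes the $y_t$ and leaves the utilities independent, with values in $[0,1]$ and means $f(x_t)$. The squared coefficients of the sum in (8) add up to at most $\sigma_{\mathcal D}(x)^2$. Let $F_x$ be the event that this sum exceeds $\alpha\sigma_{\mathcal D}(x)$ in absolute value. Hoeffding's inequality gives
$$\mathbb P[F_x]\le2e^{-2\alpha^2}\le T^{-2}.$$
Since $u\le1$, and $u(x)=0$ whenever $w_{\mathcal D}(x)=1$, we have
$$u(x)^2\le\mathbb 1_{F_x}+\big(|\langle\varphi(x),\theta_0\rangle|-\sigma_{\mathcal D}(x)\big)_+^2.\tag{9}$$
The first term contributes at most $1/T$ to the left-hand side of Definition 1(b).

For the second term, note that $\|\theta_0\|\le1$ and
$$\langle\theta_0,M\theta_0\rangle=k^2\langle\theta,M^{-1}\theta\rangle\le k.$$
In particular, $|\langle\varphi(x),\theta_0\rangle|\le\sqrt k\,\sigma_{\mathcal D}(x)$, so the second term in (9) vanishes when $k=1$.

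If $k>1$ and $\|\varphi\|\le1$, apply Lemma 4 to $\psi_t=y_t\varphi(x_t)$. Here $\bar Y_t=\int q_t\,\varphi\varphi^\top d\nu$ and $\sum_tY_t\preceq M$, so
$$\sum_t\int q_t\langle\varphi,\theta_0\rangle^2d\nu=\Big\langle\theta_0,\sum_t\bar Y_t\theta_0\Big\rangle\le2k+4\xi.$$
Taking expectations completes the proof. ∎

## H Proof of Lemma 6

We use the restricted invertibility theorem of Bourgain and Tzafriri, in the form proved by Spielman and Srivastava [22]. Taking $\epsilon=1/2$, the standard basis, and the operator $Q^{1/2}$ in their main theorem gives the following statement.

*If $Q$ is a nonzero $n\times n$ positive semidefinite matrix, then it has a principal submatrix of size at least $\lfloor\operatorname{tr}Q/(4\|Q\|)\rfloor$ whose eigenvalues are all at least $\operatorname{tr}Q/(4n)$.*

We also use an interpolation fact. Suppose that $N$ contexts have a Gram matrix $K\succeq\mu I$ with $\mu>0$. Then any $h\in\mathbb R^N$ is the vector of values of $\langle\theta,\varphi(\cdot)\rangle$ at these contexts for some $\theta$ with
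$$\|\theta\|^2=h^\top K^{-1}h\le\|h\|_2^2/\mu.\tag{10}$$

First take the two contexts of Assumption 3. We have $\lceil2\beta\rceil=1$, and (10) gives $\|\theta\|^2\le\delta^2B\le1$ for the heights $\delta$ allowed in Definition 2. Hence $\mathrm{sd}(\mathcal F_\varphi)\ge2$.

Now fix $k\ge1$. Choose $B$ contexts whose Gram matrix $K$ satisfies $\ln\det(I+K/k)\ge\gamma(k)/2$. Let
$$Q=K(K+kI)^{-1},\qquad D=\operatorname{tr}Q,\qquad L=1+\ln(1+B).$$
The eigenvalues $z$ of $K/k$ lie in $[0,B]$, and they satisfy $\ln(1+z)\le\frac z{1+z}(1+\ln(1+z))$. Therefore $\gamma(k)/(2L)\le D\le B$.

Suppose that $D\ge8$, and let $N=\lfloor\min\{D/4,k/\beta\}\rfloor$, so that $2\le N\le B$. We have $\|Q\|\le1$ and $kQ\preceq K$. Restricted invertibility, followed by passing to a subset, thus gives $N$ contexts whose Gram matrix is at least
$$\frac{kD}{4B}\,I\succeq\frac{kN}B\,I.$$
If $|S|\le\lceil\beta N\rceil\le2k$ and $\delta\le\frac1{72}\sqrt{N/B}$, then (10) gives
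$$\|\theta\|^2\le2k\delta^2\cdot\frac B{kN}\le1.$$
Hence $\mathrm{sd}(\mathcal F_\varphi)\ge N\ge\frac12\min\{D/4,k/\beta\}$. This last bound also holds when $D<8$, because $\mathrm{sd}(\mathcal F_\varphi)\ge2$.

Taking the supremum over $k$, we conclude that
$$\mathrm{sd}(\mathcal F_\varphi)\ge\max\Big\{2,\frac{d_\varphi-1}{16L}\Big\}\ge\frac{d_\varphi}{32L}.\qquad∎$$

## I Proof of Theorem 3

The lower bound follows from Theorem 2 and Lemma 6. For the upper bound, let $d_0=d_\varphi-1$.

If $\gamma(1)\le1/\beta$, take $k=1$. Then $\gamma(1)\le d_0$, and Lemma 5 gives $\sqrt{\mathcal ET}=1$.

Otherwise $d_0\ge1/\beta$, and we take $k=2\beta d_0\ge2$. Since $k/\beta>d_0$, the definition of $d_0$ forces $\gamma(k)\le d_0$. Lemma 5 gives $\mathcal E=O(k\ln T)$, so that $\sqrt{\mathcal ET}=O(\sqrt{Bd_0\ln T})$.

In both cases $W=O(\sqrt{Bd_0\ln T}/r)$, and Theorem 1 yields the result. ∎

## J Proof of Lemma 7

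Property (a) is immediate. For property (b), let $g_*$ be as in the definition of a net, and let $\mathcal X_0=\{|f-g_*|>\delta\}$. Put $L=\ln(T|\mathcal G|)$. For $g\in\mathcal G$, write $\Delta_g=\Delta_{g_*,g}$ and
$$Q_g=\sum_ty_t\Delta_g(x_t)^2,\qquad\bar Q_g=\sum_t\int q_t\Delta_g^2\,d\nu.$$
Each of the following three statements fails with probability at most $1/T$.

1. No context of the batch lies in $\mathcal X_0$.
2. For all $g\in\mathcal G$, we have $\sum_ty_t\Delta_g(x_t)(v_t-f(x_t))\ge-Q_g/8-L$.
3. For all $g\in\mathcal G$, we have $\bar Q_g\le2Q_g+2L$.

The first follows from a union bound over the rounds. For the second, condition on the contexts, prices, and randomization. Hoeffding's lemma shows that $\exp\big(-\sum_ty_t\Delta_g(x_t)(v_t-f(x_t))-Q_g/8\big)$ has mean at most one. For the third, the inequality $e^{-z}\le1-z/2$ on $[0,1]$, applied round by round, shows that $\exp(\bar Q_g/2-Q_g)$ has mean at most one. In both cases, Markov's inequality and a union bound over $\mathcal G$ give the claim.

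Assume that all three statements hold. At each point, either $\Delta_g=0$ or $|\Delta_g|\ge4\delta$. Outside $\mathcal X_0$, we therefore have
$$\Delta_g\cdot\Big(f-\frac{g_*+g}2\Big)\ge\frac{\Delta_g^2}2-\delta|\Delta_g|\ge\frac{\Delta_g^2}4.$$
It follows that $\Lambda(g_*,g)\ge Q_g/8-L\ge-L$ for all $g$. By the choice of $\hat f$, we get $\Lambda(\hat f,g_*)\ge-L$. Since $\Lambda$ is antisymmetric,
$$Q_{\hat f}/8-L\le\Lambda(g_*,\hat f)\le L.$$
Thus $Q_{\hat f}\le16L$ and $\bar Q_{\hat f}\le34L$.

If one of the three statements fails, we still have $\bar Q_{\hat f}\le T$. Hence $\mathbb E[\bar Q_{\hat f}]\le34L+3$.

Outside $\mathcal X_0$, the residual satisfies $u\le(|\hat f-g_*|-4\delta)_+\le|\Delta_{\hat f}|$. The set $\mathcal X_0$ contributes at most $1/T$ to the left-hand side of Definition 1(b). The total is at most $34L+4$. ∎

## K Proof of Theorem 4

**Upper bounds.** The parameters are known, so we may choose the best of three algorithms.

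First, never bidding has regret at most $B/r$ by Lemma 1.

Second, both classes consist of functions of the form $\langle\theta/\sqrt d,\sqrt d\,x\rangle$ with $\|\theta/\sqrt d\|_2\le1$. Use the ridge rule with $\varphi(x)=\sqrt d\,x$, $f_0=0$, and $k=1$. Since $\|\varphi\|^2\le d^2$, the inequality of arithmetic and geometric means gives $\gamma(1)\le d\ln(1+Bd)$. Lemma 5 and Theorem 1 give regret $\tilde O(\sqrt{dB}/r)$.

Third, use the net rule. For $\mathcal F_{s,d}$, let $\mathcal G$ consist of the clipped $s$-sparse linear functions whose coefficients are multiples of $1/(sT)$ in $[-1,1]$. This is a $(1/T)$-net of size at most $(d(2sT+1))^s$. Lemma 7 and Theorem 1 give regret
$$\tilde O(\sqrt B/r+\sqrt{sT})=\tilde O(\sqrt{sT}/r).$$

For $\mathcal F_{\ell_1,d}$, the third algorithm is needed only when $\sqrt T\le B$. Let $\delta=T^{1/4}/\sqrt B\le1$ and $m=\lceil2\ln(2T^2)/\delta^2\rceil$. We apply Maurey's argument [18], writing $\mathbf e_1,\dots,\mathbf e_d$ for the standard basis. Let $\tilde\theta$ be the average of $m$ independent vectors, each equal to $\operatorname{sign}(\theta_j)\mathbf e_j$ with probability $|\theta_j|$ and to $0$ with the remaining probability. For each $x$, Hoeffding's inequality gives
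$$\mathbb P[|x^\top(\tilde\theta-\theta)|>\delta]\le2e^{-m\delta^2/2}\le T^{-2}.$$
By Fubini's theorem, some realization of $\tilde\theta$ satisfies the same bound for a random context $X$. The clipped linear functions given by averages of $m$ elements of $\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$ therefore form a $\delta$-net of size at most $(2d+1)^m$. The regret is
$$\tilde O\big((\sqrt B+\delta B)/r+\sqrt T/\delta\big)=\tilde O(\sqrt B\,T^{1/4}/r).$$

**Lower bounds.** By Theorem 2, it suffices to bound the spike dimensions from below.

For $\mathcal F_{s,d}$, let $N=\min\{B,d-1,\lfloor(s-1)/\beta\rfloor\}\ge2$, so that $\lceil\beta N\rceil\le s-1$. Take
$$x^i=\mathbf e_i+\mathbf e_d,\qquad\theta=\tfrac12\mathbf e_d+\delta\sum_{i\in S}\mathbf e_i.$$
This vector is $s$-sparse and realizes the required values. Hence
$$\mathrm{sd}(\mathcal F_{s,d})\ge N\ge\tfrac14\min\{B,d,s/\beta\}.$$

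For $\mathcal F_{\ell_1,d}$, let $N\ge2$ be the largest power of two not exceeding $\min\{B,d-1,\sqrt T\}$. Let $Q$ be an $N\times N$ Hadamard matrix, that is, a matrix with entries $\pm1$ and $QQ^\top=NI$. Let $x^i$ have the $i$-th row of $Q$ as its first $N$ coordinates, last coordinate $1$, and zeros elsewhere.

Given $S$ and $\delta$, let $\theta$ have first $N$ coordinates $\delta Q^{-1}\mathbb 1_S$, last coordinate $1/2$, and zeros elsewhere. It realizes the required values. Moreover,
$$\|\delta Q^{-1}\mathbb 1_S\|_1^2\le N\|\delta Q^{-1}\mathbb 1_S\|_2^2=\delta^2|S|\le\frac{N(\beta N+1)}{72^2B}=\frac1{72^2}\Big(\frac{N^2}T+\frac NB\Big)\le\frac14,$$
so $\|\theta\|_1\le1$. Hence
$$\mathrm{sd}(\mathcal F_{\ell_1,d})\ge N\ge\tfrac14\min\{B,d,\sqrt T\}.\qquad∎$$
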